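# Beyond Stability: The Minimum Regret for Reliable Wald Inference in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms lower the cost of an experiment, but they distort the error rates of the ordinary Wald intervals computed from its data. Earlier work restores these rates by making the allocation stable, and shows that stability is incompatible with $O(\sqrt T)$ regret. Stability is only a sufficient condition, however, so this leaves open how much regret a given accuracy requires. We answer that question for any fixed number of Gaussian arms. Suppose that, on every instance, neither tail error may exceed its nominal level by more than $\epsilon$. The least worst-case regret is then $\Theta(\sqrt{T/\epsilon})$ for $\epsilon\gtrsim T^{-1/3}$, and $\tilde\Theta(T^{2/3})$ for all smaller inverse-polynomial $\epsilon$. If only the two-sided error is controlled, regret $\tilde O(\sqrt T)$ suffices for every inverse-polynomial $\epsilon$. Our policies leave the statistic unchanged and randomize the sample sizes so that the leading terms of its Edgeworth expansion cancel. The $\sqrt{T/\epsilon}$ upper bound extends to $t$-statistics of sub-Gaussian rewards.

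## 1 Introduction

Adaptive experiments serve two purposes. While they run, they should send few users to inferior treatments. Once they end, they should support confidence statements about every treatment. The first goal is measured by regret, whose minimax order for $K$ arms and $T$ rounds is $\sqrt{KT}$ [11].

The usual tool for the second goal is the Wald interval, which is the sample mean plus or minus a normal quantile times the standard error. It treats the sample size as fixed. In a bandit experiment, an arm that starts badly is pulled less often, so its sample mean is biased [12] and its standardized error need not be normal [19].

Normality holds under the stability condition of Lai and Wei [10], which asks that each arm's pull count be asymptotically deterministic. Praharaj and Khamaru [14] showed that a broad class of minimax optimal algorithms violates this condition, and asked whether it can be reconciled with optimal regret. Halder et al. [6] proved that it cannot. They also gave a stable algorithm with a Berry–Esseen bound and polylogarithmically larger regret.

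These results concern the cost of stability. An unstable policy can still produce accurate intervals, so they do not determine the cost of valid inference. That requires an answer to the following question. *Among all policies whose Wald intervals have error at most $\epsilon$, how small can the regret be?*

Our contributions are as follows.

- We prove that controlling even one tail at one significance level requires regret of order $\min\{\sqrt{KT/\epsilon},K^{1/3}T^{2/3}\}$. The bound holds for every policy.
- For fixed $K$, we match the first term up to a constant and the second up to logarithms. The policies work for all significance levels at once.
- We show that two-sided inference is much cheaper. At regret $\tilde O(\sqrt T)$, the two-sided error can be smaller than any fixed power of $1/T$, although some tail error must be at least $1/\mathrm{polylog}(T)$.

## 2 Related Works

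### 2.1 Non-Normality under Adaptive Sampling

Woodroofe [18] used Stein's identity to expand coverage probabilities in sequential designs after averaging over a prior. Our Theorem 1 is an exact form of that device, and the idea is his. For bandits, Wang, Chen and Lu [17] characterize the bias of sample means and expand the distribution of the statistic for particular algorithms. With a fixed sample size, it is classical that odd Edgeworth terms cancel between the two tails [7]. We use the same parity property.

### 2.2 Reliable Inference for Bandit Experiments

One approach changes the estimator by decorrelation or reweighting [4, 5]. Our lower bound concerns the unmodified statistic and does not apply to these methods. A second approach keeps the statistic and proves stability, for example for UCB [8, 9] or regularized EXP3 [6].

Lower bounds relate regret to stability [6], to the variability of the allocation [3], and to estimation error or interval length [16, 20]. We know of no earlier bound relating regret to the error rate of Wald intervals over all policies, and of no policy shown to attain the rates below. Our elimination step is a randomized form of phased elimination [1]. The new ingredient is the way the final sample sizes are drawn.

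## 3 Preliminaries

### 3.1 Wald Statistics in Bandit Experiments

There are $K\ge2$ arms and $T\ge K$ rounds. Unless stated otherwise, arm $a$ yields independent $N(\mu_a,1)$ rewards, with $\mu\in[0,1]^K$. A policy may be randomized and may know $T$, and it pulls every arm at least once. Let $N_a$ and $\hat\mu_a$ be the final pull count and sample mean of arm $a$, and let $\Delta_a=\max_b\mu_b-\mu_a$. The Wald statistic and the worst-case regret are
$$
Z_a=\sqrt{N_a}\,(\hat\mu_a-\mu_a),\qquad R=\sup_{\mu}\sum_a\Delta_a\,E_\mu N_a .
$$
We view the rewards as a $K\times T$ table whose rows are read from left to right. We write $Z_a(n)$ for the statistic computed from the first $n$ entries of row $a$, so that $Z_a=Z_a(N_a)$.

### 3.2 Error Metric and Problem Statement

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1)$, put $z=\Phi^{-1}(1-\alpha/2)$, and define
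$$
\alpha_L=P_\mu(Z_a\le -z),\qquad \alpha_R=P_\mu(Z_a\ge z).
$$
Let $R_{\rm tail}(\epsilon)$ be the infimum of $R$ over policies with
$$
\max\{\alpha_L,\alpha_R\}\le\alpha/2+\epsilon\quad\text{for all }\mu\text{ and }a .
$$
Let $R_{\rm total}(\epsilon)$ be the infimum over policies with $|\alpha_L+\alpha_R-\alpha|\le\epsilon$ for all $\mu$ and $a$. The problem is to determine these two functions. For fixed $K$ and $\alpha$, and any fixed exponent $p>1/3$, we obtain the following.

| Quantity | Range | Order |
|---|---|---|
| $R_{\rm tail}(\epsilon)$ | $C_KT^{-1/3}\le\epsilon\le1$ | $\Theta(\sqrt{T/\epsilon})$ |
| $R_{\rm tail}(\epsilon)$ | $T^{-p}\le\epsilon\le C_KT^{-1/3}$ | $\tilde\Theta(T^{2/3})$ |
| $R_{\rm total}(\epsilon)$ | $T^{-p}\le\epsilon\le1$ | $\tilde\Theta(\sqrt T)$ |

The lower bound in the last row is the classical one. Every policy satisfies [11, Theorem 15.2]
$$
R\ge\tfrac1{27}\sqrt{(K-1)T}\ge\tfrac1{40}\sqrt{KT}.\tag{1}
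$$

## 4 Methodology

### 4.1 Finite-Sample Error under Adaptive Sampling

For $x\in\mathbb R$, let
$$
f_x(w)=\frac{\Phi(\min\{w,x\})\,\bigl(1-\Phi(\max\{w,x\})\bigr)}{\phi(w)} .
$$
This function solves Stein's equation $f_x'(w)-wf_x(w)=\mathbf 1\{w\le x\}-\Phi(x)$ [2]. It is largest at $w=x$, and $0<f_x\le\min\{1,1/|x|\}$.

**Theorem 1.** *Fix a policy, an arm $a$ and the means of the other arms. Let $\mathcal E$ be an event determined by the observed data, and put $G_x(\mu_a)=E_\mu[N_a^{-1/2}f_x(Z_a)\mathbf 1_{\mathcal E}]$. Then, for $u<v$,*
$$
\int_u^v E_\mu\bigl[(\mathbf 1\{Z_a\le x\}-\Phi(x))\mathbf 1_{\mathcal E}\bigr]\,d\mu_a=G_x(u)-G_x(v).
$$

Thus the tail error is the rate at which a weighted standard error falls as the arm improves. Low regret forces the standard error to be large for a bad arm and usually small for a good one, so some error is unavoidable.

### 4.2 Minimum Regret for Reliable Inference

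**Theorem 2.** *There is $c>0$, depending only on $\alpha$, such that for all $K\ge 2$, $T\ge K$ and $\epsilon\in(0,1]$, every policy with $\alpha_L\le\alpha/2+\epsilon$ for all $\mu$ and $a$ satisfies*
$$
R\ge c\,\min\bigl\{\sqrt{KT/\epsilon},\;K^{1/3}T^{2/3}\bigr\}.
$$

In particular, for fixed $K$, no policy with regret $O(\sqrt T)$ has Wald statistics that are asymptotically standard normal uniformly in $\mu$, whether or not it is stable.

One might expect a larger lower bound. Heuristically, a policy that simply tapers its exploration changes $N_a^{-1/2}$ by about $T^{-1/2}$ as $\mu_a$ moves by $R/T$. This suggests an error of $\sqrt T/R$ and a regret of $\sqrt T/\epsilon$. The next construction shows that the smaller rate in Theorem 2 is correct.

### 4.3 Edgeworth Correction through the Allocation

We make the expected standard error of an arm independent of when it is eliminated. The policy is a mixture of branches, in which rare branches stop exploring early. A rare branch has large standard errors, so a small adjustment to its sample sizes can offset the effect of all the more frequent branches.

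**Parameters.** Take an integer $L\ge1$, a value $q\in\{1,2\}$ and a resolution $\tau\in(0,1]$. Put
$$
\gamma=1/q,\qquad M=4L^2,\qquad B=(9M^2)^q,\qquad d_i=B^i\tau .
$$
Let $n_0$ be the largest power of $B$ not exceeding $T/(2KB)$, and let $I$ be the least integer with $d_I>1$. Fix $J\in\{0,\dots,I-1\}$. For $0\le j\le J$ and $j\le i<I$, define
$$
p_j=\frac{B^{-j}}{\sum_{l=0}^JB^{-l}},\qquad n_j=n_0B^{-(q+1)j},\qquad n_{j,i}=\min\{n_j,\;n_0B^{1-i}\}.
$$
The parameters are *admissible* if every $n_{j,i}\ge B$. Finally, fix positive integers $m_{j,i}\le n_{j,i}$ and a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**The policy.**

1. Draw a branch $j$ with probability $p_j$, and set $A_I=\{1,\dots,K\}$.
2. For $i=I-1,\dots,j$, bring every arm of $A_{i+1}$ to $n_{j,i}$ pulls. Let $x_a$ be the mean of its first $m_{j,i}$ rewards. Put each $a\in A_{i+1}$ into $A_i$ independently with probability $\prod_{b\in A_{i+1}}\chi((x_b-x_a)/d_i)$.
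3. If $A_{j+1}$ is a single arm, give it all remaining pulls. Otherwise draw a uniformly random nonempty proper subset $S$ of $A_{j+1}$. Independently bring each $a\in A_{j+1}\setminus S$ to a total of $g_{j,k}=\lceil n_j(M/k)^q\rceil$ pulls with probability $1/M+w_{a,k}$, for $k=1,\dots,M$. Give the remaining pulls to $S$, making the totals in $S$ as equal as possible.

The empirical leader is always kept, so the sets $A_i$ are nonempty. The last set $A_j$ affects only the weights $w_{a,k}$, which are chosen in Lemma 1. Step 3 is feasible because $n_j\le g_{j,k}\le n_0B\le T/(2K)$. Hence each arm of $S$ ends with at least $\lfloor T/K\rfloor\ge T/(2K)$ pulls.

Call a nested sequence $H_i=(A_I,\dots,A_i)$ of nonempty sets a *history*. Given $H_0$, the *exit stage* $t_a$ of arm $a$ is the largest $i$ for which $a\notin A_i$ or $|A_i|=1$. If there is no such $i$, set $t_a=-1$.

**Lemma 1.** *For admissible parameters, the weights can be chosen as functions of $(j,H_j)$ so that the following holds. For every arm $a$ and polynomial $P$ of degree at most $L$,*
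$$
\sum_{j=0}^Jp_j\,E\bigl[P(N_a^{-\gamma})\mid j,H_j\bigr]
$$
*has the same value for all histories $H_0$ with $t_a\le J$.*

Taking $q=2$ and $L=1$ balances $N_a^{-1/2}$ and removes the first Edgeworth term. This suffices for the optimal rate.

**Theorem 3.** *For each $K$ there is $C_K$ such that, whenever $C_KT^{-1/3}\le\epsilon\le1$, some policy of this form has $R\le C_K\sqrt{T/\epsilon}$ and*
$$
\sup_\mu\, d_{\rm TV}\bigl((Z_1,\dots,Z_K),\,N(0,\mathrm{Id}_K)\bigr)\le\epsilon .
$$
*The same policy has these guarantees for Gaussian arms with any variances $\sigma_a^2\in(0,1]$, with $Z_a/\sigma_a$ in place of $Z_a$.*

The policy also tolerates non-Gaussian rewards and estimated variances. Let $\hat\sigma_a^2$ be the sample variance of arm $a$, and let $\hat Z_a=Z_a/\hat\sigma_a$, with $\hat Z_a=0$ if $\hat\sigma_a=0$.

**Corollary 1.** *Suppose the rewards are $1$-sub-Gaussian, with means in $[0,1]$ and variances at least $\sigma_0^2>0$. The policy of Theorem 3 has regret at most $C\sqrt{T/\epsilon}$, and*
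$$
\sup_x|P(\hat Z_a\le x)-\Phi(x)|\le2\epsilon+C(\epsilon/T)^{1/4}\log^3T,
$$
*where $C$ depends only on $K$ and $\sigma_0$. The right side is $O(\epsilon)$ when $\epsilon\ge T^{-1/3}\log^4T$.*

### 4.4 Higher-Order Correction and Two-Sided Inference

The $k$th term of the expansion is governed by $N_a^{-k/2}$. Balancing many powers therefore removes many terms. A two-sided interval is affected only by even $k$, so it suffices to balance powers of $N_a^{-1}$, which costs less regret.

**Theorem 4.** *For each $K$ there is $C_K$ such that the following hold for all $T\ge K$ and $\epsilon\in(0,1]$.*

1. *Some policy has $R\le C_KT^{2/3}\log^{14}(T/\epsilon)$ and $d_{\rm TV}(Z_a,N(0,1))\le\epsilon$ for all $\mu$ and $a$.*
2. *Some policy has $R\le C_K\sqrt T\log^{9}(T/\epsilon)$ and $d_{\rm TV}(|Z_a|,|N(0,1)|)\le\epsilon$ for all $\mu$ and $a$.*

Part 1 shows that the plateau at $T^{2/3}$ in Theorem 2 is real. Part 2 separates the two error metrics. With $\epsilon=T^{-100}$, its two-sided intervals are almost exact at every level. Yet by Theorem 2, on some instance its left-tail error exceeds the nominal level by $1/\mathrm{polylog}(T)$.

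## 5 Conclusion

For a fixed number of Gaussian arms, we determined the regret needed for accurate Wald intervals. Controlling each tail costs $\sqrt{T/\epsilon}$ until the cost levels off near $T^{2/3}$. Controlling the sum of the tails costs at most logarithmic factors. Both are achieved by policies whose allocations are deliberately random.

Several refinements remain open. We have not matched the dependence on $K$ in Theorem 2, and we do not know whether the logarithms in Theorem 4 are needed. Studentized differences between arms involve random weights and are not covered. The constants in our policies are large, so the results describe what is attainable and are not a practical recipe.

## A Proofs

### Proof of Theorem 1

Write $N=N_a$, and let $Y$ be the sum of the observed rewards of arm $a$. The likelihood ratio of the data with respect to $\mu_a=0$ is $\ell=\exp(\mu_aY-N\mu_a^2/2)$, and $Z_a=(Y-N\mu_a)/\sqrt N$.

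With the data held fixed, $\partial\ell/\partial\mu_a=\sqrt N Z_a\ell$ and $\partial Z_a/\partial\mu_a=-\sqrt N$. Stein's equation gives, for all but one value of $\mu_a$,
$$
\frac{\partial}{\partial\mu_a}\bigl[N^{-1/2}f_x(Z_a)\ell\bigr]=-\bigl(\mathbf 1\{Z_a\le x\}-\Phi(x)\bigr)\ell .
$$
The bracket on the left is absolutely continuous in $\mu_a$. Integrate over $[u,v]$, multiply by $\mathbf 1_{\mathcal E}$, take expectations under $\mu_a=0$, and apply Fubini's theorem. ∎

### Proof of Theorem 2

By (1), we may assume $\epsilon\le1/16$. Constants in this proof depend only on $\alpha$. For a large constant $b$, put
$$
y=-z,\qquad D=\frac{bR^3}{KT^2},\qquad \eta=\frac R{DT}=\frac{KT}{bR^2}.
$$
If $D>1/4$, then $R\ge(KT^2/4b)^{1/3}$ and we are done. So assume $D\le1/4$. By (1), we have $\eta\le1600/b$, and $D^{-2}\le T/2$ when $b$ is large.

*Choice of instances.* Give arm $K$ mean $1/2$, and draw the other means independently and uniformly from $[1/2-2D,1/2-D]$. Every such instance has $\sum_{a<K}EN_a\le R/D$. Hence there are an arm $a<K$ and fixed values of the other means such that, writing $\mu_a=1/2+\theta$ and $N=N_a$,
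$$
\frac1D\int_{-2D}^{-D}E_\theta N\,d\theta\le\frac{2R}{KD}.\tag{2}
$$
We now let $\theta$ range over $[-2D,2D]$. At $\theta=2D$, arm $a$ is best by a margin $2D$, so $P_{2D}(N<T/2)\le\eta$.

*Very small samples.* Let $\mathcal E=\{N\ge D^{-2}\}$, and let $Z$ be the statistic centered at $1/2+\theta$. The likelihood ratio $dP_{2D}/dP_\theta$ equals $\exp(uZ-u^2/2)$, where $u=(2D-\theta)\sqrt N$. On $\mathcal E^c$ we have $0\le u\le4$. Therefore
$$
P_\theta(\mathcal E^c,\,Z>y)\le e^{4z+8}P_{2D}(\mathcal E^c)\le C_1\eta,\qquad C_1=e^{4z+8}.\tag{3}
$$

*Upper bound on $G_y$.* We use Theorem 1 with this $\mathcal E$ and regard $G_x$ as a function of $\theta$. By the hypothesis and (3),
$$
E_\theta[(\mathbf 1\{Z\le y\}-\Phi(y))\mathbf 1_{\mathcal E}]\le\epsilon+P_\theta(\mathcal E^c,Z>y)\le\epsilon+C_1\eta .
$$
Since $N^{-1/2}\le D$ on $\mathcal E$, we also have $G_y(2D)\le\sqrt{2/T}+D\eta\le41R/T$. Theorem 1 now gives
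$$
G_y(\theta)\le4D\epsilon+C_2R/T\quad\text{on }[-2D,2D],\qquad C_2=41+4C_1.\tag{4}
$$

*Lower bound on $G_y$.* Let $\bar P$ be the joint law of $\theta$ and the data when $\theta$ is uniform on $[-2D,-D]$. Take $b$ large enough that $C_1\eta\le1/16$. Then:

- By the hypothesis and (3), $\bar P(\mathcal E^c)\le\Phi(y)+\epsilon+C_1\eta\le5/8$.
- By (2), $\bar P(N>16R/(KD))\le1/8$.
- By Theorem 1 with $x=\pm20$, and since $0\le G_{\pm20}\le D/20$, we have $\bar P(\mathcal E,|Z|>20)\le2\Phi(-20)+1/10\le1/8$.

So with $\bar P$-probability at least $1/8$, the event $\mathcal E$ holds, $|Z|\le20$ and $N\le16R/(KD)$. The average of $G_y$ over $[-2D,-D]$ is therefore at least
$$
c_3\sqrt{KD/R}=c_3\sqrt b\,R/T,\qquad c_3=\tfrac1{32}\min_{|w|\le20}f_y(w).
$$
Choose $b$ so that also $c_3\sqrt b\ge2C_2$. Comparison with (4) yields $4D\epsilon\ge C_2R/T$, that is, $R^2\ge C_2KT/(4b\epsilon)$. ∎

### Proof of Lemma 1

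We first record two properties of the policy.

**(P1)** In branch $j$, if $i\ge j$ and $a\in A_{i+1}$, then $N_a\ge n_{j,i}$.

**(P2)** In branch $j$, if $t_a=t>j$, then $N_a$ equals a number $c_{j,a}$ determined by $H_t$. It is $n_{j,t}$ if $a\notin A_t$, and $T-\sum_{b\ne a}n_{j,t_b}$ if $A_t=\{a\}$.

In the remaining case $t_a\le j$, we have $a\in A_{j+1}$ and $|A_{j+1}|\ge2$, so the weights affect arm $a$.

*Targets.* Define the probability measure
$$
\lambda_j=\frac12\delta_0+\frac1{2M}\sum_{k=1}^M\delta_{g_{j,k}^{-\gamma}} .
$$
For $t_a\le j$, we will arrange that the law of $N_a^{-\gamma}$ given $(j,H_j)$ has the same moments of order at most $L$ as the signed measure
$$
\lambda_j+\mathbf 1\{t_a=j\}\sum_{l<j}\frac{p_l}{p_j}\bigl(\lambda_l-\delta_{c_{l,a}^{-\gamma}}\bigr).\tag{5}
$$
This target is determined by $H_j$. If $t_a\le J$, then (5) and (P2) show that the sum in the lemma equals $\sum_jp_j\int P\,d\lambda_j$, which does not depend on the history. It remains to construct the weights.

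*Size of the correction.* Fix $(j,H_j)$ with $|A_{j+1}|\ge2$, and use the rescaled variable $(n_j/N_a)^\gamma\in[0,1]$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Let $\Lambda_a(P)$ be the integral of $P$ against the rescaled second term of (5). After rescaling, both measures in its $l$th summand are supported on $[0,(n_j/n_{l,j})^\gamma]\subset[0,1]$. Thus
$$
|\Lambda_a(P)|\le\|P'\|\sum_{l<j}B^{j-l}\Bigl(\frac{n_j}{n_{l,j}}\Bigr)^\gamma\le\|P'\|\sum_{l<j}\bigl(B^{-\gamma(j-l)}+B^{-l-\gamma}\bigr)\le4B^{-\gamma}\|P'\| .
$$

*Representation on the grid.* Since $n_j\ge M$, the point $y_k=(n_j/g_{j,k})^\gamma$ lies in $[(k-1)/M,k/M]$. For $\deg P\le L$, Markov's polynomial inequality gives $\|P'\|\le2L^2\|P\|=M\|P\|/2$. Also $\|P\|\le\max_k|P(y_k)|+\|P'\|/M$. Together these imply
$$
\|P\|\le2\max_k|P(y_k)|,\qquad\|P'\|\le M\max_k|P(y_k)| .
$$
Apply the Riesz representation theorem on the subspace $\{(P(y_k))_k:\deg P\le L\}$ of Euclidean space $\mathbb R^M$. Any linear functional with $|\Lambda(P)|\le\delta\|P'\|$ then has the form
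$$
\Lambda(P)=\sum_kW_k(\Lambda)P(y_k),
$$
where $W$ is linear in $\Lambda$ and $\max_k|W_k(\Lambda)|\le M\delta$. Taking $P=1$ shows that $\sum_kW_k(\Lambda)=0$.

*Solving for the weights.* Let $\mathcal W$ be the compact convex set of arrays with $|w_{a,k}|\le1/M$ and $\sum_kw_{a,k}=0$ for each $a\in A_{j+1}$. Every such array defines valid probabilities in Step 3. Put
$$
\Lambda'_{a,w}(P)=E_w\bigl[P((n_j/N_a)^\gamma)\mid a\in S\bigr]-P(0).
$$
This is continuous in $w$. It is bounded by $B^{-\gamma}\|P'\|$ in absolute value, because arms of $S$ have $N_a\ge T/(2K)\ge Bn_j$.

Each arm lies in $S$ with probability $1/2$. So the targets (5) are met if
$$
w_a=W(2\Lambda_a-\Lambda'_{a,w})\quad\text{for all }a\in A_{j+1}.
$$
The entries on the right sum to zero and have absolute value at most $9MB^{-\gamma}=1/M$. The right side thus maps $\mathcal W$ continuously into itself, and Brouwer's theorem provides a solution. ∎

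### A regret bound

**Lemma 2.** *Suppose $P(a\in A_i\mid j)\le C_0(d_i/\Delta_a)^2$ for all suboptimal arms $a$, all branches $j$ and all $j<i\le I$. Then the regret is at most $4(C_0+1)KB\tau T$.*

*Proof.* In branch $j$,
$$
N_a\le\sum_{i=j}^{I-1}n_{j,i}\mathbf 1\{a\in A_{i+1}\}+T\,\mathbf 1\{a\in A_{j+1}\}.
$$
Use $n_{j,i}\le TB^{-i}$, $p_j\le B^{-j}$ and $B^{-i}=B\tau/d_{i+1}$ to obtain
$$
EN_a\le2B\tau T\sum_{i=1}^I\frac1{d_i}\min\Bigl\{1,\frac{C_0d_i^2}{\Delta_a^2}\Bigr\}.
$$
Splitting the sum at $d_i=\Delta_a$ gives two geometric series with total at most $(2C_0+2)/\Delta_a$. ∎

### Proof of Theorem 3

Take $q=2$ and $L=1$, so that $B$ is an absolute constant. Below, $C$ depends only on $K$. Fix any $J\ge0$ with $n_J=n_0B^{-3J}\ge B$, and set
$$
\tau=(B^J/n_0)^{1/2},\qquad m_{j,i}=n_{j,i}.
$$
Then $d_J=n_J^{-1/2}\le1$, so $J<I$. For $i<I$ we have $n_0B^{1-i}\ge Bn_0\tau\ge B$, so the parameters are admissible. We show that the regret is at most $C\tau T$ and the total variation distance is at most $CB^{-J}$.

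Put $s_{j,i}=n_{j,i}^{-1/2}$, $r_{j,i}=s_{j,i}/d_i$ and $\rho_j=B^{(j-J)/2}\le1$. The definitions give
$$
r_{j,i}\le\rho_jB^{-(i-j)/2},\qquad p_j\rho_j^2\le B^{-J},\tag{6}
$$
$$
\sum_{j\le J}p_js_{j,i}\le CB^{i/2}n_0^{-1/2}\quad\text{for }J\le i<I.\tag{7}
$$
Let $x^{j,i}\in\mathbb R^K$ be the vector of means of the first $n_{j,i}$ entries of the rows. Let $\xi_{j,i}=\max_a|x^{j,i}_a-\mu_a|$. Its $L^8$ norm satisfies $\|\xi_{j,i}\|_8\le Cs_{j,i}$.

*Step 1: regret.* Fix a branch $j$. The best arm of $A_{l+1}$ can be dropped at stage $l$ only if $2\xi_{j,l}>d_l$. The empirical leader survives, so the best surviving mean then falls by at most $2\xi_{j,l}$. An arm kept at stage $i$ is empirically within $2d_i$ of every arm of $A_{i+1}$. Hence $\Gamma_i=\max_{a\in A_i}\Delta_a$ satisfies, for $j\le i<I$,
$$
\Gamma_i\le2d_i+2\xi_{j,i}+\sum_{l>i}2\xi_{j,l}\mathbf 1\{2\xi_{j,l}>d_l\}.
$$
The $l$th summand is at most $(2\xi_{j,l})^4/d_l^3$. By (6), its $L^2$ norm is at most $Cd_lr_{j,l}^4\le Cd_jB^{-(l-j)}$. Thus $\|\Gamma_i\|_2\le Cd_i$. This also holds for $i=I$, since $d_I>1$. Chebyshev's inequality and Lemma 2 give regret at most $C\tau T$.

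*Step 2: a second-order expansion.* For a count vector $\nu$, let $Q_\nu$ be the conditional probability, given the table, that $(N_a)_a=\nu$. It depends only on the first $\nu_a$ entries of each row $a$. Let $\partial_a$ denote the derivative under a common shift of all entries of row $a$. Since $\chi$ is $C^2$, the function $Q_\nu$ has bounded continuous derivatives of this kind up to order two.

The vector $Z(\nu)=(Z_a(\nu_a)/\sigma_a)_a$ is standard normal. It is independent of the deviations of these first entries from their row averages. The density of $(Z_a/\sigma_a)_a$ with respect to $N(0,\mathrm{Id}_K)$ is
$$
U(v)=\sum_\nu E[Q_\nu\mid Z(\nu)=v].
$$
In the $\nu$th term, increasing $v_a$ by $h$ shifts row $a$ by $\sigma_ah/\sqrt{\nu_a}$.

The Gaussian $L^1$ Poincaré inequality states that $E|F-EF|\le\sqrt{\pi/2}\,E|\nabla F|$ under $N(0,\mathrm{Id}_K)$ [13]. Apply it to $U$ and then to each partial derivative of $U$. As $\sigma_a\le1$, we obtain
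$$
d_{\rm TV}\le C\sum_a\Bigl|\sum_\nu\nu_a^{-1/2}E\,\partial_aQ_\nu\Bigr|+C\sum_{a,b}\sum_\nu(\nu_a\nu_b)^{-1/2}E|\partial_a\partial_bQ_\nu| .\tag{8}
$$

*Step 3: only a few stages are sensitive.* Let $\kappa_i(A,A';x)$ be the probability that stage $i$ turns $A$ into $A'$ when the estimates are $x$. Then
$$
Q_\nu=\sum_jp_j\sum_{H_j}P\bigl((N_a)_a=\nu\mid j,H_j\bigr)\prod_{i=j}^{I-1}\kappa_i(A_{i+1},A_i;x^{j,i}).\tag{9}
$$
Use the kernel norm $\max_A\sum_{A'}|\kappa(A,A')|$. The sum over histories of the absolute value of a product of kernels is at most the product of their norms.

The kernel $\kappa_i$ has norm $1$. Its first and second derivatives have norms at most $C/d_i$ and $C/d_i^2$. A derivative in $x_a$ vanishes unless $a\in A$. All derivatives vanish unless some difference $x_b-x_c$ lies in $[d_i,2d_i]$.

Let $\mathcal I$ be the set of $i$ for which some $|\mu_b-\mu_c|$ lies in $[d_i/2,3d_i]$. Since $B>6$, we have $|\mathcal I|\le K^2$. Put
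$$
e_{j,i}=\mathbf 1\{i\in\mathcal I\ \text{ or }\ \xi_{j,i}\ge d_i/4\}.
$$
If $e_{j,i}=0$, the derivatives of $\kappa_i$ vanish at both $x^{j,i}$ and $\mu$. Chebyshev's inequality gives $\|e_{j,i}\|_2\le\mathbf 1\{i\in\mathcal I\}+C\rho_j$. By (6),
$$
\sum_jp_j\rho_j\sum_{i\ge j}r_{j,i}\|e_{j,i}\|_2\le B^{-J}\sum_{j\le J}\sum_{i\ge j}B^{-(i-j)/2}\bigl(\mathbf 1\{i\in\mathcal I\}+C\rho_j\bigr)\le CB^{-J}.\tag{10}
$$

*Step 4: the second-order term.* Differentiate (9) twice. If $\partial_a$ falls on stage $i$ and $\partial_b$ on stage $l$, the term vanishes unless $a\in A_{i+1}$ and $b\in A_{l+1}$. In that case (P1) gives $(\nu_a\nu_b)^{-1/2}\le s_{j,i}s_{j,l}$. The second sum in (8) is therefore at most
$$
C\sum_jp_j\,E\Bigl(\sum_{i\ge j}r_{j,i}e_{j,i}\Bigr)^2\le C\sum_jp_j\rho_j\sum_{i\ge j}r_{j,i}\,Ee_{j,i}\le CB^{-J}.
$$

*Step 5: the first-order term.* Let $v_{j,a}(H_j)=E[N_a^{-1/2}\mid j,H_j]$. By (9),
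$$
\sum_\nu\nu_a^{-1/2}\partial_aQ_\nu=\sum_jp_j\sum_{i\ge j}\sum_{H_j}v_{j,a}(H_j)\,(\partial_a\kappa_i)\prod_{l\ge j,\ l\ne i}\kappa_l .\tag{11}
$$
Replace every argument $x^{j,l}$ by $\mu$. The term indexed by $(j,i)$ is zero before and after the replacement if $e_{j,i}=0$. Otherwise, changing one factor at a time and using (P1), it changes by at most $Cp_jr_{j,i}\sum_{l\ge j}\xi_{j,l}/d_l$. The last sum has $L^2$ norm at most $C\rho_j$. By Cauchy–Schwarz and (10), the expectation of (11) changes by at most $CB^{-J}$.

After the replacement, all branches use the same stochastic kernels. So (11) becomes
$$
\frac{\partial}{\partial\mu_a}\sum_{H_0}V_a(H_0)\prod_{i=0}^{I-1}\kappa_i(A_{i+1},A_i;\mu),\qquad V_a=\sum_jp_jv_{j,a}.
$$
By Lemma 1, $V_a$ is constant on $\{t_a\le J\}$, and this event is determined by $H_{J+1}$. On its complement, $V_a$ is determined by $H_{J+1}$, by (P2). Hence the stages $i\le J$ sum to one and can be removed before differentiating. By (P1) and (7), the remaining stages contribute at most
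$$
\sum_{i>J}\frac C{d_i}\sum_jp_js_{j,i}\le C\sum_{i>J}B^{-(i+J)/2}\le CB^{-J}.
$$

*Step 6: choice of $J$.* We have shown $d_{\rm TV}\le C_*B^{-J}$ for some $C_*=C_*(K)\ge1$. Take the least $J$ with $C_*B^{-J}\le\epsilon$, so that $B^J\le BC_*/\epsilon$. Since $n_0>T/(2KB^2)$, the requirement $n_0B^{-3J}\ge B$ holds when $\epsilon\ge C_KT^{-1/3}$. The regret is at most $C\tau T\le C_K\sqrt{T/\epsilon}$. ∎

### Proof of Corollary 1

Step 1 above used only the bound $\|\xi_{j,i}\|_8\le Cs_{j,i}$, so the regret bound still holds. For the error bound, (7) and $B^{I-1}\le1/\tau$ give
$$
\zeta:=\sum_jp_j\sum_{i\ge j}s_{j,i}\le I\sum_jp_js_{j,I-1}\le\frac{C\log T}{\sqrt{n_0\tau}}\le C(\epsilon/T)^{1/4}\log T .
$$

We use Sakhanenko's theorem [15]. Suppose that independent centered variables $Y_k$ satisfy $\lambda E|Y_k|^3e^{\lambda|Y_k|}\le EY_k^2$. Then they can be coupled with independent centered Gaussians of the same variances so that the largest difference $D^*$ of partial sums satisfies
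$$
Ee^{c\lambda D^*}\le1+\lambda\Bigl(\sum_kEY_k^2\Bigr)^{1/2},
$$
where $c>0$ is an absolute constant. For our centered rewards, the condition holds with $\lambda$ depending only on $\sigma_0$.

Couple the table in this way with a Gaussian table having the same means and variances. Let $Z'_a(n)$ be the statistic of the Gaussian table, divided by $\sigma_a$. The coupling, Bernstein's inequality and a union bound show that, with probability at least $1-C/T$, the following hold for all $a$ and all $n\le T$:

- the $n$th partial sums of the two tables differ by at most $C\log T$;
- $|Z'_a(n)|\le C\sqrt{\log T}$;
- the sample variance of the first $n$ original rewards is within $C\log T/\sqrt n$ of $\sigma_a^2$.

On this event, $|\hat Z_a(n)-Z'_a(n)|\le\delta_n:=C\log^2T/\sqrt n$ for all $n\ge C'\log^2T$.

Run the policy on both tables with the same branch. On the same event, the kernels at stage $i$ differ in norm by at most $C\log T/(n_{j,i}d_i)\le Cs_{j,i}\log T$. The two runs can therefore be coupled to have the same counts, except with probability $C/T+C\zeta\log T$.

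Let $N$ be the count of arm $a$ in the Gaussian run. Since $EN^{-1/2}\le\zeta$, we have $P(N<C'\log^2T)\le C\zeta\log T$. In branch $j$, either $N\ge T/(2K)$, or $N$ is one of the $n_{j,i}$, or $N$ is one of four grid values, each at least $n_j$. Use Theorem 3 in the first case and a union bound over the listed values in the other two. This gives
$$
P\bigl(|Z'_a(N)-x|\le\delta_N\bigr)\le\epsilon+C\log^2T/\sqrt T+C\zeta\log^2T .
$$
Outside the exceptional events above, $\hat Z_a\le x$ if and only if $Z'_a(N)\le x$. A second application of Theorem 3 completes the proof. ∎

### Proof of Theorem 4

Take $q=2$ for part 1 and $q=1$ for part 2. Set
$$
L=\lceil\log(T/\epsilon)\rceil,\qquad\tau=\Bigl(\frac{512\log T}{n_0}\Bigr)^{1/(q+1)},\qquad J=I-1,\qquad m_{j,i}=m_i:=n_i/16 .
$$
We prove the regret bound
$$
R\le C_K\,B\,(B^2\log T)^{1/(q+1)}\,T^{q/(q+1)},\tag{12}
$$
which gives both stated bounds because $B=(144L^4)^q$.

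If $T<2KB^2$ or $\tau>1$, use a fixed equal allocation instead. Its statistics are exactly normal, and its regret is at most $T$, which satisfies (12).

Otherwise, $n_J\ge n_0\tau^{q+1}>1$, and $n_J$ is a power of $B$. So $n_{j,i}\ge n_i\ge B$, the parameters are admissible, and each $m_i$ is an integer. Also $\tau\ge T^{-1/2}$, so $I\le T$.

The lengths $m_i$ do not depend on the branch. We can therefore generate a full history $H_0$ from the table and auxiliary randomness, independently of $j$, and let branch $j$ use its initial part $H_j$.

*Regret.* For $i<I$ we have $d_i\le1$, so
$$
m_i^{-1/2}=4(d_i/\tau)^{(q+1)/2}n_0^{-1/2}\le d_i/\sqrt{32\log T}.
$$
Except with probability $2KIT^{-4}\le1/T\le\tau^2$, every estimate at every stage $i$ is within $d_i/2$ of its mean. In that case a best arm is never dropped, and every $a\in A_i$ has $\Delta_a\le3d_i$. Since $\Delta_a\le1$, Lemma 2 applies with $C_0=10$. Together with $n_0>T/(2KB^2)$, this proves (12).

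*Error.* Fix an arm $a$, and define
$$
\omega_{i,n}=\sum_jp_j\,\mathbf 1\{\max\{j,t_a\}=i\}\,P(N_a=n\mid j,H_j),\qquad 0\le i<I .
$$
These weights sum to one over $(i,n)$. By (P1), they vanish unless $n\ge n_i=16m_i$. By (P2), $\omega_{i,n}$ is a function of $H_i$. Let $\mathcal G_i$ be generated by $H_i$ and the first $m_i$ entries of every row. The later entries are independent of $\mathcal G_i$.

Let $\psi_k$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$
E[\psi_k(Z_a(n))\mid\mathcal G_i]=(m_i/n)^{k/2}\psi_k(Z_a(m_i))\qquad\text{for }m_i\le n\le T.\tag{13}
$$
Put $\beta_k=E\psi_k(Z_a)=\sum_{i,n}E[\omega_{i,n}\psi_k(Z_a(n))]$. By (13),
$$
|\beta_k|\le\sum_i4^{-k}E|\psi_k(Z_a(m_i))|\le I4^{-k}.
$$
Applying (13) once with $n$ and once with $T$ also gives
$$
\beta_k=\sum_{i,n}(T/n)^{k/2}E[\omega_{i,n}\psi_k(Z_a(T))]=T^{k/2}\,E\Bigl[\psi_k(Z_a(T))\sum_jp_jE[N_a^{-k/2}\mid j,H_j]\Bigr].
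$$
Since $J=I-1$, every history has $t_a\le J$. Let $1\le k\le L$, with $k$ even if $q=1$. Then $N_a^{-k/2}$ is a monomial of degree at most $L$ in $N_a^{-\gamma}$. By Lemma 1, the inner sum is constant. As $Z_a(T)$ is standard normal, it follows that $\beta_k=0$.

Finally, let $h$ be the indicator of a Borel set, taken symmetric about zero if $q=1$. Expand $h=\sum_k\hat h_k\psi_k$ in $L^2(\phi)$. Then $|\hat h_k|\le1$, and the odd coefficients vanish when $q=1$. The density of $Z_a$ is at most $T\phi$, so the series may be integrated term by term. We conclude that
$$
\Bigl|Eh(Z_a)-\int h\phi\Bigr|\le\sum_{k>L}I4^{-k}\le T4^{-L}\le\epsilon .\qquad∎
$$
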